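# Repeated Quantile Filtering: Exact Convergence Rates and the Role of Old Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile filtered imitation learning (QFIL) improves a policy by imitating its best-ranked actions. We study what happens when the improved policy collects new data and the procedure is repeated. For every piecewise polynomial rank filter, we determine the worst-case error after $K$ rounds up to a constant factor. With exact critics and fresh data, QFIL can fail to reach the optimum. Its sampled version, like best-of-$M$ distillation, always converges but can need a tower of exponentials whose height is linear in the horizon. Keeping all past data makes every filter converge, in a doubly exponential number of rounds. In contrast, reserving fixed shares for the original and the newest data makes the number of rounds linear in the horizon. Neither share can vanish. When optimal actions are rare, this rate is optimal among all methods that use bounded weights and approximate on-policy critics.

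## 1 Introduction

Filtered imitation is attractive in offline RL because its policy update is ordinary supervised learning on logged actions. In QFIL, Brandfonbrener et al. (2021b) keep an action when its value exceeds the $\tau$ quantile of the values of behavior actions at the same state. A moderate $\tau$ leaves enough data to learn from, but biases the result toward the behavior policy.

The natural way to remove this bias is to deploy the new policy and filter again. Each round improves on its data, so one might expect modest steps to add up quickly. This is true of exponential advantage weights on fresh data, which implement natural policy gradient. Brandfonbrener et al. analyze one step, and suggest that quantiles could replace the mean baseline wherever advantages appear. We ask whether quantile steps also add up.

The answer depends on which data are kept. Let $H$ be the effective horizon and $p$ the initial probability of acting optimally at each state. We prove the following worst-case round counts for error $1/10$.

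| Filter | Training data | Rounds |
|---|---|---|
| QFIL, exact quantile | newest batch | infinite |
| QFIL, sampled quantile; best-of-$M$ | newest batch | tower of height $\Theta(H)$ |
| rank weights bounded away from zero | newest batch | $\exp(\Theta(H))$ |
| any of these | all batches, pooled | $\exp(\exp(\Theta(H)))$ |
| QFIL, $\tau=3/4$ | half original, half newest | $O(H\lceil\log(1/p)\rceil)$ |

One deterministic chain with two actions gives the first four lower bounds. The upper bounds hold in every finite MDP, whatever its size.

## 2 Setup

Consider a finite MDP with discount $\gamma\in[1/2,1)$, and let $H=1/(1-\gamma)$. Rewards lie in $[0,1-\gamma]$, so values lie in $[0,1]$. The error of a policy is $\Delta(\pi)=\|V^*-V^\pi\|_\infty$. A behavior policy $\beta$ is *$p$-covering* if, at every state, it gives the set of optimal actions probability at least $p$.

> **Algorithm 1: repeated filtering.** Set $\pi_0=\beta$. For $k=0,1,\dots$:
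> 1. **Data:** form the mixture $\beta_k=\sum_{i\le k}\omega_{k,i}\pi_i$.
> 2. **Evaluation:** compute a critic $Q_k$.
> 3. **Improvement:** filter $\beta_k$ by $Q_k$ to get $\pi_{k+1}$, and deploy it.

The data are *fresh* if $\beta_k=\pi_k$, and *pooled* if $\omega_{k,i}=1/(k+1)$. Mixtures are taken state by state, so every round supplies data at every state. Evaluation and imitation are exact unless stated otherwise.

## 3 Repeated quantile filtering

### 3.1 Rank filters

Following Brandfonbrener et al. (2021b), let $V_{u,\mu}(s)$ be the $u$ quantile of the pushforward distribution of $Q(s,a)$ under $a\sim\mu(\cdot|s)$. The *rank* $R$ of an action $a$ is uniformly distributed between

$$\mathbb P_{a'\sim\mu}\big(Q(s,a')<Q(s,a)\big)\quad\text{and}\quad\mathbb P_{a'\sim\mu}\big(Q(s,a')\le Q(s,a)\big).$$

Thus ties are broken at random.

A *rank filter* is a nonconstant, nondecreasing function $w:[0,1]\to[0,\infty)$ with integral one. We assume that it has finitely many polynomial pieces and is continuous at $0$ and $1$. Its largest weight is $C=w(1)>1$, and it defines the policy

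$$F_w(\mu,Q)(a|s)=\mu(a|s)\,\mathbb E[w(R)\mid s,a].$$

The main examples are:

- **QFIL:** $w(u)=\mathbf 1[u\ge\tau]/(1-\tau)$, so $C=1/(1-\tau)$.
- **Sampled QFIL**, which estimates the quantile from $M$ draws: $w(u)\propto\mathbb P(\mathrm{Bin}(M,u)\ge\lceil\tau M\rceil)$.
- **Best-of-$M$**, for $M\ge2$: $w(u)=Mu^{M-1}$.

We consider both versions of QFIL. The *one-step critic* is $Q_k=Q^{\beta_k}$. The *iterative critic* solves $Q_k=Q^{F_w(\beta_k,Q_k)}$, which corresponds to solving each offline problem completely before redeploying. It is the unique fixed point of $\mathcal T_{\beta_k}$, where

$$\mathcal T_\mu Q=r+\gamma P\int_0^1w(u)V_{u,\mu}\,du.\tag{1}$$

This operator is a monotone contraction, because quantiles are monotone and 1-Lipschitz in $Q$ in the sup norm.

### 3.2 Theoretical analysis of fresh and pooled data

Let $E(K)$ be the supremum of $\Delta(\pi_K)$ over all MDPs with discount $\gamma$ and all $p$-covering behaviors. Write $\log^*$ for the iterated logarithm.

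**Theorem 1.** *Fix a rank filter $w$ and $p\in(0,1)$ with $\int_{1-p}^1w<1$. There is a constant $c=c(w,p)$ such that, for either critic, every $\gamma\in[1/2,1)$ and every $K\ge3$,*

$$\tfrac12\gamma^{L(K)+c}\le E(K)\le2\gamma^{L(K)-c},$$

*where $L$ is given by the following table.*

| Case | Data | Filter | $L(K)$ |
|---|---|---|---|
| (a) | fresh | $w=0$ near $0$ | $0$ |
| (b) | fresh | $w(0)=0$, and $w>0$ elsewhere | $\log^*K$ |
| (c) | fresh | $w(0)>0$ | $\log_\lambda K$, with $\lambda=\frac{\log(C/w(0))}{\log C}$ |
| (d) | pooled | any | $\log_\lambda\log K$, with $\lambda=\frac{C-w(0)}{C-1}$ |

The proof is in Appendix A. The condition on $p$ says that one round cannot raise probability $p$ to one. For QFIL it reads $p<1-\tau$. In cases (b) and (c) it always holds, so the lower bounds apply even to uniform behavior over two actions.

One can read $L(K)$ as the number of Bellman backups that $K$ deployments are worth. The loss arises because an optimal action may rank last until the policy improves downstream. While it waits, the filter removes its probability.

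For best-of-2, waiting $T$ rounds squares that probability $T$ times, and each later round can at most double it. A delay of $T$ at one state therefore causes a delay of about $2^T$ at its predecessor.

For pooled QFIL, waiting leaves a share of about $p/T$, which then grows by a factor of about $(k/T)^{C-1}$ by round $k$. The delay $T$ becomes $T^{1/\tau}$, and Theorem 1 gives

$$E(K)=\Theta\big((\log K)^{-\log\gamma/\log\tau}\big).$$

With pooled data, using the magnitudes of the advantages cannot restore a polynomial rate.

**Proposition 2.** *Let $Cp<1$ and use pooled data. Consider any method in which, in every round,*

1. *the weight $\pi_{k+1}/\beta_k$ is at most $C$ and is nondecreasing in $Q_k(s,\cdot)$ at each state;*
2. *$Q_k=Q^\mu$ for some policy $\mu\le C\beta_i$ with $i\le k$.*

*There is $c=c(C,p)$ with the following property. For every $n\ge c$, some deterministic MDP with $2n+1$ states, two actions and a $p$-covering behavior has $\Delta(\pi_K)\ge\gamma^n/2$ for all $1\le K\le\exp(n/(c\log n))$.*

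This covers exponential weighting as in AWAC (Nair et al., 2020), under any temperature schedule that respects the weight bound. It also covers the expectile critic of IQL (Kostrikov et al., 2022), which evaluates a policy with bounded weights (Hansen-Estruch et al., 2023).

The doubly exponential bound persists with sampled episodes and an ordinary replay buffer. Use the chain of length $n\ge2$ from Appendix A. Start with $N_0$ transitions at each chain state, exactly one of which takes the optimal action. The absorbing states are known, so the empirical model is already exact. Before each episode, run QFIL with either critic and the empirical behavior frequencies. Cycle the starting state through the chain, and append every episode to the buffer.

**Proposition 3.** *There is $c=c(\tau)$ such that, if $N_0\ge n^c$, the following holds with probability at least $1/2$. The policy used in episode $K$ has error at least $\gamma^n/2$ for every $K\ge1$ with*

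$$1+K/N_0\le\exp(\tau^{1-n}-1).$$

For $\gamma=1-1/n$, the error in both propositions is at least $1/8$. Their proofs are in Appendix B.

### 3.3 Keeping the oldest and the newest data

Fresh data forget actions that will be needed later. Pooled data remember them, but dilute each new improvement. Reserving a share for each end of the history solves both problems.

We allow errors in evaluation, in the quantile and in imitation:

1. **Data.** For some $\delta,\nu>0$ with $\rho:=\nu/(1-\tau)>1$, we have $\beta_k\ge\delta\beta+\nu\pi_k$ pointwise. The remaining data are arbitrary.
2. **Critic.** $\|Q_k-Q^{\pi_k}\|_\infty\le\zeta$.
3. **Quantile.** QFIL is applied at a level of at least $\tau$, which may vary with the state and the round.
4. **Imitation.** At every state, $\pi_{k+1}$ is within total variation $\xi\le\delta p$ of the filtered policy.

**Theorem 4.** *Under these conditions, for every MDP and every $p$-covering behavior,*

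$$\Delta(\pi_K)\le\gamma^{\lfloor K/m\rfloor}+m(2\zeta+\xi)H^2,\qquad m=1+\left\lceil\max\Big\{0,\log_\rho\frac{1-\tau}{\delta p}\Big\}\right\rceil.$$

The proof is in Appendix C. For $\delta=\nu=1/2$ and $C=1/(1-\tau)\ge4$, we get

$$m=\left\lceil\frac{\log(1/p)}{\log(C/2)}\right\rceil.$$

In particular, keeping the top quarter of the data achieves one backup every $\lceil\log_2(1/p)\rceil$ rounds. The lower bounds in Theorem 1 also hold for the critic $Q^{\pi_k}$, so the speedup is due to the data mixture alone.

The next two results, proved in Appendix D, show that both shares matter and that no other bounded weighting is substantially faster.

**Proposition 5.** *Run exact QFIL with the one-step critic, the iterative critic or $Q^{\pi_k}$. Suppose $p\le\tau$ and $Cp<1/2$. If $\omega_{k,0}\to0$, or if $\omega_{k,k-\ell}\to0$ for every fixed $\ell\ge0$, then $E(K)=e^{-o(K)}$.*

**Proposition 6.** *Fix $K\ge1$, $C>1$ and $\zeta\in(0,1)$. Let $1/p$ be an integer that is at least $4(K+1)^4/\zeta^2$. Consider any randomized algorithm that sees the MDP only through $\zeta$-accurate evaluations of its deployed policies and satisfies $\pi_{k+1}\le C\max_{i\le k}\pi_i$ pointwise. There are an MDP with uniform behavior over $1/p$ actions and valid evaluations such that, with probability at least $1/2$,*

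$$\Delta(\pi_K)\ge(1-\zeta)\gamma^{\lfloor K/m'\rfloor+1},\qquad m'=\left\lceil\frac{\log(1/p)}{2\log C}\right\rceil.$$

Proposition 6 permits any weights up to $C$, applied to any adaptive mixture of past data. For $C\ge4$ we have $m\le4m'$. In this regime, QFIL on an even mixture of original and newest data attains the best possible exponent up to a factor of four.

## 4 Related work

The pushforward distribution, the value function quantile and QFIL are due to Brandfonbrener et al. (2021b). The distinction between one-step and iterative critics follows Brandfonbrener et al. (2021a). EMaQ (Ghasemipour et al., 2021) studies the best-of-$M$ case of (1) for a fixed behavior policy. Repeated data collection is the growing-batch setting of Lange et al. (2012).

The closest analyses concern on-policy quantile updates. Neumann et al. (2023) prove policy improvement and a stochastic approximation result for the conditional cross-entropy method. They also note that changing action values make early concentration dangerous, and use a broader proposal policy for that reason. Ao et al. (2026) prove monotone improvement for updates with bounded probability ratios, and their unregularized update falls under case (c). Those guarantees do not bound the number of rounds needed to approach the optimum. For static objectives, rank weights are standard (Ollivier et al., 2017), and Costa et al. (2007) study how smoothing affects premature convergence.

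Natural policy gradient has error $O(1/K)$ with polynomial dependence on the horizon (Agarwal et al., 2021). With adaptive step sizes, policy mirror descent attains the rate $\gamma^K$ (Johnson et al., 2023), but its probability ratios are not uniformly bounded. Li et al. (2021) prove an exponential lower bound for softmax policy gradient. We borrow their general strategy of compounding delays along a chain.

Mixing a fixed data source with new data is an established idea (Ross and Bagnell, 2012; Ball et al., 2023). Our contribution is to determine its effect on filtered imitation. Proposition 6 uses the standard combination lock.

## 5 Discussion

Quantile filtering can improve on its data in every round and still need a tower of rounds to approach the optimum. With a suitable data mixture, the same kind of update runs within a factor $O(\lceil\log(1/p)\rceil)$ of the $\gamma^K$ rate of policy iteration.

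These are worst-case results. The upper bounds in Theorem 1 concern exact updates, and Theorem 4 assumes uniform error bounds. Extending them to errors measured only on the data distribution remains open.

## A Proof of Theorem 1

Three lemmas describe how a filter moves probability. In this appendix, constants depend only on $w$ and $p$, and $c$ may change between occurrences. Define

$$D(x)=\int_0^xw,\qquad U(x)=\int_{1-x}^1w=1-D(1-x).$$

The function $D$ is convex and nonlinear. Hence $D(x)<x<U(x)$ on $(0,1)$, the ratio $D(x)/x$ is nondecreasing, and $U(x)/x$ is nonincreasing. The regularity of $w$ gives

$$D(x)/x=w(0)+O(x),\qquad U(x)/x=C-O(x).\tag{2}$$

Both data rules satisfy $\beta_{k+1}=(1-\eta_k)\beta_k+\eta_k\pi_{k+1}$. We use the following notation.

| Data | $\eta_k$ | $t_k:=\sum_{i<k}\eta_i$ | $g_-$ | $g_+$ |
|---|---|---|---|---|
| fresh | $1$ | $k$ | $\log(1/w(0))$ | $\log C$ |
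| pooled | $1/(k+2)$ | $\log(k+1)+O(1)$ | $1-w(0)$ | $C-1$ |

In cases (c) and (d), $\lambda=1+g_-/g_+$. Let $D_k(x)=(1-\eta_k)x+\eta_kD(x)$, and define $U_k$ likewise. Both maps are nondecreasing. Set $d_0=p$ and $d_{k+1}=D_k(d_k)$.

**Lemma 7 (Mass).** *At any state, every set $G$ of actions satisfies*

$$D(\mu(G))\le F_w(\mu,Q)(G)\le U(\mu(G)).$$

*The upper bound is attained by each upper set $\{a:Q(s,a)\ge v\}$, and the lower bound by its complement.*

*Proof.* When $a\sim\mu$, its rank is uniform on $[0,1]$, and the middle term equals $\mathbb E[\mathbf 1_G(a)w(R)]$. Among events of probability $x$, the integral of $w(R)$ is largest on $\{R\ge1-x\}$ and smallest on $\{R\le x\}$. Upper sets and their complements have these forms almost surely. ∎

**Lemma 8 (Decay).** *In case (a), $d_k=0$ for $k\ge c$. In case (b), $2^k/c\le\log(1/d_k)\le c^{k+1}$. In cases (c) and (d), $\log(1/d_k)=g_-t_k+O(1)$.*

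*Proof.* Since $d_k\le p$, we have $d_k-d_{k+1}\ge\eta_kd_k(1-D(p)/p)$. Thus $\sum_k\eta_kd_k=O(1)$. With fresh data this gives $d_k\to0$, which proves (a).

In case (b), the first polynomial piece of $w$ is nonzero and vanishes at zero, so $x^c/c\le D(x)\le cx^2$. The positive sequence $h_k=\log(1/d_k)$ tends to infinity and satisfies $2h_k-O(1)\le h_{k+1}\le ch_k+O(1)$. This proves (b).

By (2), $\log(d_k/d_{k+1})$ equals $g_-+O(d_k)$ in case (c), and $g_-\eta_k+O(\eta_kd_k+\eta_k^2)$ in case (d). The error terms are summable. ∎

**Lemma 9 (Recovery).** *We have $U_k(x)\le e^{g_+\eta_k}x$. Conversely, let $x_j>0$ and $x_{i+1}=U_i(x_i)$ for $i\ge j$. For $\varepsilon\in(0,1)$, we have $x_k\ge1-\varepsilon$ whenever*

$$t_k-t_j\ge\frac{\log(1/x_j)}{g_+}+c\log\frac2\varepsilon.\tag{3}$$

*Proof.* The first claim follows from $U(x)\le Cx$.

While $x_i\le1/2$, we have $x_{i+1}-x_i\ge\eta_ix_i(2U(1/2)-1)$, so $\sum\eta_ix_i=O(1)$ over these rounds. By (2),

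$$\log(x_{i+1}/x_i)\ge g_+\eta_i-O(\eta_ix_i),$$

with an additional summable error $O(\eta_i^2)$ for pooled data. Hence $x_i$ exceeds $1/2$ after $t$ advances by at most $\log(1/x_j)/g_++O(1)$. From then on,

$$1-x_{i+1}=D_i(1-x_i)\le e^{-\eta_i(1-2D(1/2))}(1-x_i),$$

which gives (3). ∎

*Proof of Theorem 1.*

**Monotonicity.** Let $B_k(s)=\mathbb E_{a\sim\beta_k}Q_k(s,a)$. We claim that

$$Q_k\le Q_{k+1}\le Q^*,\qquad Q_k\ge r+\gamma PB_k,\qquad V^{\pi_{k+1}}\ge B_k.\tag{4}$$

By Lemma 7, the pushforwards of $\pi_{k+1}$ and $\beta_{k+1}$ through $Q_k$ stochastically dominate that of $\beta_k$. For the one-step critic, (4) now follows from the policy improvement theorem.

For the iterative critic, $Q_k=Q^{\pi_{k+1}}$ and $V^{\pi_{k+1}}=\mathbb E_{\pi_{k+1}}Q_k\ge B_k$. Dominance and (1) also give $\mathcal T_{\beta_{k+1}}Q_k\ge Q_k$. Iterating this monotone contraction gives $Q_{k+1}\ge Q_k$.

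It follows that $e_k:=\|V^*-B_k\|_\infty\le1$ is nonincreasing, and that $\Delta(\pi_{k+1})\le e_k$.

**Upper bound.** Case (a) is trivial. Otherwise fix a round $j$ and a state $s$, and for $i\ge j$ let

$$G_i=\{a:Q_i(s,a)\ge V^*(s)-\gamma e_j\}.$$

By (4), these sets increase with $i$, and $G_j$ contains every optimal action. Lemma 7 gives

$$\beta_j(G_j)\ge d_j,\qquad\beta_{i+1}(G_{i+1})\ge\beta_{i+1}(G_i)=U_i(\beta_i(G_i)).$$

If (3) holds with $x_j=d_j$, then $\beta_k(G_k)\ge1-\varepsilon$ at every state, and so $e_k\le\gamma e_j+\varepsilon$.

Set $K_0=0$. Let $K_{n+1}$ be the first $k$ satisfying (3) with $j=K_n$, $x_j=d_j$ and $\varepsilon=4^{-n-1}$. Since $\gamma\ge1/2$,

$$e_{K_n}\le\gamma^n\Big(1+\sum_{i=1}^n(4\gamma)^{-i}\Big)\le2\gamma^n.$$

In case (b), Lemma 8 and $K_n\ge n$ give $K_{n+1}\le e^{c(K_n+1)}$, where we may take $c\ge3$. Then $v_n=2c(K_n+1)$ satisfies $v_{n+1}\le e^{v_n}$, so $\log^*K_n\le n+O(1)$.

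In cases (c) and (d), $t_{K_{n+1}}\le\lambda t_{K_n}+O(n+1)$, so $t_{K_n}=O(\lambda^n)$. In all three cases $K_n<K$ whenever $n\le L(K)-c$. This proves the upper bound.

**The chain.** State $0$ is absorbing and has value $1$. Each state $j\ge1$ has two actions:

- *Go* pays nothing and moves to $j-1$.
- *Stop* enters an absorbing state and pays $(1-\gamma)\gamma^jq_j$ at this and every later step, where $q_j=j/(2j+2)$.

Going is optimal, and $V^*(j)=\gamma^j$. The behavior goes with probability $p$. The evolution at $j$ does not depend on higher states, so the chain can be truncated at any state under consideration. Put

$$\theta_j=q_{j+1}-q_j=\frac1{2(j+1)(j+2)}.$$

For a policy with go probabilities $y_j$, the scaled values $u_j=\gamma^{-j}V(j)$ satisfy

$$u_0=1,\qquad u_j-q_j=y_j(u_{j-1}-q_j).\tag{5}$$

Call $j$ *open* under this policy if $u_{j-1}\ge q_j$, and *closed* otherwise. If $j$ is closed, then go ranks strictly last and $u_j\le q_j$. In that case $j+1$ is also closed, and the error is at least $\gamma^j/2$.

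Equation (5) also gives $(u_j-q_j)_+\le y_j(u_{j-1}-q_{j-1})_+$, where $q_0=0$. Therefore $j+1$ can be open only if $\prod_{i\le j}y_i\ge\theta_j$.

Write $x_j(k)=\beta_k(\text{go}|j)$. Let $T_j$ be the first round $k$ in which $j$ is open under some policy satisfying $y_i\le U(x_i(k))$ for all $i$. Then $0=T_1\le T_2\le\cdots$.

For $k<T_j$, state $j$ is closed under each of $\beta_k$, $\pi_k$ and $\pi_{k+1}$. Consequently, for either critic and also for $Q^{\pi_k}$,

$$x_j(k)=d_k\ \ (k\le T_j),\qquad\Delta(\pi_K)\ge\gamma^j/2\ \ (1\le K\le T_j).\tag{6}$$

Whenever $T_{j+1}$ is finite, we also have

$$\theta_j\le\prod_{i\le j}U(x_i(T_{j+1})).\tag{7}$$

Set $z_j=t_{T_j}$, with $z_j=\infty$ if $T_j=\infty$.

**An initial delay.** Choose $p'>p$ with $U(p')<1$. Given $n\ge2$, let $\ell=O(\log n)$ be the least integer with $U(p')^\ell<\theta_n$. We claim that $z_{j+\ell}\ge z_j+p'-p$ whenever $j+\ell\le n$.

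At round $T_j$, every state $i\ge j$ has $x_i\le p$, and round $k$ changes $x_i$ by at most $\eta_k$. If the claim failed, then $x_i(T_{j+\ell})\le p'$ for $j\le i<j+\ell$. Equation (7) would give $\theta_{j+\ell-1}\le U(p')^\ell<\theta_n$, a contradiction. Hence

$$z_n\ge(p'-p)\lfloor(n-1)/\ell\rfloor=\Omega(n/\log n).\tag{8}$$

**Delays compound.** By (6), (7) and Lemma 9, a finite $T_{j+1}$ requires

$$\theta_j\le Cx_j(T_{j+1})\le Cd_{T_j}e^{g_+(z_{j+1}-z_j)}.$$

Thus

$$z_{j+1}\ge z_j+\frac{\log(1/d_{T_j})}{g_+}-O(\log(j+1)).$$

We combine this with (8) and Lemma 8.

- In case (a), $T_j$ is infinite for some constant $j$.
- In case (b), $z_{j+1}\ge2^{z_j}/c-O(\log(j+1))\ge e^{z_j/2}$ for all large $j$. Then $z_{j+1}/4\ge e^{z_j/4}$ for all large $j$, so $\log^*T_j\ge j-O(1)$.
- In cases (c) and (d), $z_{j+1}\ge\lambda z_j-O(\log(j+1))$. For a sufficiently large constant $j_0$ and all $j\ge j_0$, this gives $z_j\ge\lambda^{j-j_0}(z_{j_0}-O(\log j_0))\ge\lambda^{j-j_0}$.

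In every case $T_j\ge K$ for some $j\le L(K)+c$. Equation (6) completes the proof. ∎

## B Proofs of Propositions 2 and 3

*Proof of Proposition 2.* Use the chain of length $n$, and define $T_j$ with $\min\{1,Cx\}$ in place of $U(x)$. Before round $T_j$, state $j$ is closed under both the critic's policy and the deployed policy. Go therefore receives no more weight than stop, so $x_j(k)\le p$ for $k\le T_j$.

The error bound in (6), inequality (7) and the proof of (8) now apply unchanged, with any $p'\in(p,1/C)$. Since $z_n\le\log(T_n+1)$, the claim follows. ∎

*Proof of Proposition 3.* After $k$ episodes, let $N_j(k)$ count the transitions from $j$, and let $Y_j(k)$ count those that go. An episode visits $j$ at most once, and every $n$th episode starts there. For $N_0\ge2$ this gives

$$(N_0+k)/n\le N_j(k)\le N_0+k.$$

Define the stopping times $T_j$ as in Appendix A, with $x_j=Y_j/N_j$. Inequality (7) and the error bound in (6) hold pathwise. Take $N_0\ge1/\tau$. Before $T_j$, go ranks last and has frequency at most $\tau$, so QFIL never selects it. Thus $Y_j(T_j)=1$ whenever $T_j$ is finite.

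On a visit to $j$, go has probability at most $CY_j/N_j$. Since $1+C/N\le(1+1/N)^C$, the process $Y_j/N_j^C$ is a nonnegative supermartingale. Apply the maximal inequality from time $T_j$ and take a union bound. With probability at least $1/2$,

$$\frac{Y_j(k)}{N_j(k)^C}\le\frac{2n}{N_j(T_j)^C}\qquad\text{for all }j\le n\text{ and }k\ge T_j.$$

On this event, if $T_{j+1}$ is finite, (7) gives

$$\theta_j\le2nC\,(N_0+T_{j+1})^{C-1}\Big(\frac n{N_0+T_j}\Big)^C.$$

Put $v_j=\log(N_0+T_j)$. As $C/(C-1)=1/\tau$, there is $h=O_\tau(\log n)$ such that $v_{j+1}-h\ge(v_j-h)/\tau$. Choose $c$ so that $v_1=\log N_0\ge h+1$. Then

$$\log(1+T_n/N_0)=v_n-v_1\ge(\tau^{1-n}-1)(v_1-h)\ge\tau^{1-n}-1.$$

Every $K$ in the statement therefore satisfies $K\le T_n$. ∎

## C Proof of Theorem 4

Let $\tilde\pi_{k+1}$ be the filtered policy before imitation, and put $\epsilon=2\zeta+\xi$.

**Values are nearly monotone.** Every upper set $G$ of $Q_k(s,\cdot)$ satisfies

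$$\tilde\pi_{k+1}(G)\ge\min\Big\{1,\frac{\beta_k(G)}{1-\tau}\Big\}\ge\min\{1,\rho\pi_k(G)\}\ge\pi_k(G).\tag{9}$$

Hence $\mathbb E_{\tilde\pi_{k+1}}Q_k\ge\mathbb E_{\pi_k}Q_k$, which gives $\mathbb E_{\pi_{k+1}}Q^{\pi_k}\ge V^{\pi_k}-\epsilon$. Iterating the Bellman operator of $\pi_{k+1}$ yields $V^{\pi_{k+1}}\ge V^{\pi_k}-\epsilon H$. Using $1+\gamma H=H$, we obtain

$$Q^{\pi_{k+1}}\ge Q^{\pi_k}-\gamma\epsilon H,\qquad Q_{k+1}\ge Q_k-\epsilon H.\tag{10}$$

**Good actions take over.** Fix $j$ and $s$. For $i\ge j$, define

$$G_i=\{a:Q_i(s,a)\ge V^*(s)-\gamma\Delta(\pi_j)-\zeta-(i-j)\epsilon H\}.$$

The set $G_j$ contains every optimal action, and the sets increase by (10). Their masses $y_i=\beta_i(G_i)$ satisfy $y_j\ge\delta p$. By (9) and $\xi\le\delta p$,

$$y_{i+1}\ge\delta p+\nu\Big(\min\Big\{1,\frac{y_i}{1-\tau}\Big\}-\xi\Big)\ge\min\{\nu,\rho y_i\}.$$

Since $\nu>1-\tau$, the choice of $m$ gives $y_{j+m-1}\ge1-\tau$. By (9), $\tilde\pi_{j+m}$ is supported on $G_{j+m-1}$.

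**Contraction.** For $a\in G_{j+m-1}$, (10) gives

$$Q^{\pi_{j+m}}(s,a)\ge V^*(s)-\gamma\Delta(\pi_j)-2\zeta-(m-1)\epsilon H-\gamma\epsilon H.$$

Imitation loses at most a further $\xi$, so

$$\Delta(\pi_{j+m})\le\gamma\Delta(\pi_j)+m\epsilon H.$$

Iterating from $j=K\bmod m$, where the error is at most one, proves the theorem. ∎

## D Proofs of Propositions 5 and 6

*Proof of Proposition 5.* Use the chain with $q_j=1-2^{-j}$, and define $T_j$ as before. A closed state $j$ now forces error at least $(\gamma/2)^j$. By (5), opening $j+1$ requires $y_j\ge1/2$. If some $T_j$ is infinite we are done. Otherwise $Cx_j(T_{j+1})\ge1/2$ for every $j$.

Since $p\le\tau$, induction shows that $\pi_1,\dots,\pi_{T_j}$ never go at $j$. For $\ell\ge0$, it follows that

$$x_j(T_j+\ell)\le p\,\omega_{T_j+\ell,0}+C\sum_{i=0}^{\ell-1}\omega_{T_j+\ell,\,T_j+i+1}\,x_j(T_j+i).$$

Taking $\ell=0$ and using $Cp<1/2$ gives $T_{j+1}>T_j$, so $T_j\to\infty$.

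Under the first hypothesis, induction on $\ell$ shows that $x_j(T_j+\ell)\to0$ as $j\to\infty$. Under the second, the sum tends to zero, so $\limsup_jx_j(T_j+\ell)\le p$. Either way $T_{j+1}-T_j\to\infty$. The first $j$ with $T_j\ge K$ is therefore $o(K)$, and $E(K)\ge(\gamma/2)^{o(K)}$. ∎

*Proof of Proposition 6.* Let $n=\lfloor K/m'\rfloor+1\le K+1$. State $0$ is absorbing with value one. At state $j\in\{1,\dots,n\}$, one action $a_j$ moves to $j-1$, and the others lead to an absorbing state of value zero. These moves pay nothing. Draw the $a_j$ independently and uniformly from the $1/p$ actions.

**The critic.** Set $T_1=0$. Let $T_{j+1}$ be the first $k\in[T_j,K]$ with $\pi_k(a_j|j)>\zeta$, or infinity if there is none. At state $j\ge1$, the critic reports zeros when $k<T_j$ and exact values otherwise. It is exact at the absorbing states.

If $k<T_j$, then some $i<j$ has $T_i\le k<T_{i+1}$. Thus $\pi_k(a_i|i)\le\zeta$, and so $Q^{\pi_k}(j,\cdot)\le\zeta$. The critic is therefore $\zeta$-accurate.

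**The delay.** The time $\min\{T_j,K\}$ and the policies up to that time depend only on $a_1,\dots,a_{j-1}$ and the algorithm's randomness. Hence

$$M_j:=\max_{k\le\min\{T_j,K\}}\pi_k(a_j|j)$$

has expectation at most $(K+1)p$. By Markov's inequality and a union bound, with probability at least $1/2$ every $j$ satisfies

$$M_j\le2n(K+1)p\le\zeta\sqrt p.$$

On this event, the weight constraint gives $\pi_{T_j+\ell}(a_j|j)\le C^\ell\zeta\sqrt p$ whenever $T_j+\ell\le K$. So $T_{j+1}\ge T_j+m'$, and $T_{n+1}\ge nm'>K$. Some $i\le n$ then has $\pi_K(a_i|i)\le\zeta$, which gives $V^{\pi_K}(n)\le\zeta\gamma^n$, while $V^*(n)=\gamma^n$. Averaging over $a_1,\dots,a_n$ yields a fixed instance with the claimed property. ∎
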